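\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmin}{argmin}

\title{Bounded multipliers and exact convergence criteria for the splitting augmented Lagrangian method with semicontinuous variables and cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
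The SSAL method of Bai, Liang and Yang is an alternating direction method for minimizing a convex function over a convex set, subject to a cardinality constraint and semicontinuous variables. They showed that its accumulation points are stationary if the multipliers are bounded, all successive differences tend to zero, and the Robinson condition holds. We analyze the same iteration. First, we prove that the multipliers are bounded for every penalty parameter, every dual step size in $(0,2)$ and every starting point, under a weak Slater condition on the convex relaxation. For polyhedral constraints this condition is just feasibility of the relaxation, and it is also necessary. Second, for step sizes below the golden ratio there is a fixed tolerance $\delta>0$ such that the whole primal--dual sequence converges if and only if the primal residual eventually stays below $\delta$. The limit is a local minimizer. Third, for small step sizes and large penalties, a run on a polyhedral instance can fail to converge only by selecting infeasible supports infinitely often. When all supports are feasible, this gives convergence with no assumption on the iterates. An example shows that, on general feasible instances, no penalty and no step size in $(0,2)$ guarantee convergence.
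\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{align*}
{\rm (P)}\qquad \min\quad & f(x)\\
{\rm s.t.}\quad & x\in X,\qquad \|x\|_0\le K,\\
& x_i\in\{0\}\cup[a_i,b_i],\quad i=1,\dots,n.
\end{align*}
Here $f:\R^n\to\R$ is convex and continuously differentiable, $X\subseteq\R^n$ is nonempty, closed and convex, $K$ is an integer with $0<K<n$, and $0\le a_i<b_i$. The number of nonzero entries of $x$ is $\|x\|_0$. We write $Y$ for the set defined by the cardinality and semicontinuity constraints. Problem (P) includes models of portfolio selection and sparse recovery, and it is NP-hard \cite{Bienstock}.

Bai, Liang and Yang \cite{BLY} introduced the splitting and successively solving augmented Lagrangian (SSAL) method for (P). It is the alternating direction method of multipliers (ADMM) for the splitting $x\in X$, $y\in Y$, $x=y$, with a fixed penalty $\rho$ and a dual step size $\omega$. Their main result \cite[Theorem 4.3]{BLY} concerns the case $a_i>0$. It says that an accumulation point $(\hat x,\hat y,\hat\lambda)$ of the iterates is first order stationary under three assumptions:
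\begin{itemize}
\item[(H1)] the multipliers $\lambda^k$ are bounded;
\item[(H2)] $(x^{k+1},y^{k+1},\lambda^{k+1})-(x^k,y^k,\lambda^k)\to0$;
\item[(H3)] the Robinson condition holds at $\hat x$.
\end{itemize}

Li and Pong \cite{LP}, Wang, Yin and Zeng \cite{WYZ}, and Themelis and Patrinos \cite{TP} analyzed nonconvex ADMM without assuming (H2). They need a large penalty and one Lipschitz differentiable block, which for SSAL means $X=\R^n$. Barber and Sidky \cite{BS} replaced smoothness by restricted strong convexity. Bauschke and Noll \cite{BN} studied the Douglas--Rachford method for feasibility problems with finite unions of convex sets, which includes SSAL with $f=0$ and $\omega=1$. They proved local convergence, and convergence of every bounded sequence whose successive differences vanish. Dao and Tam \cite{DT} extended the local result to minima of finitely many convex functions. Lu and Zhang \cite{LZ}, Kanzow and Lapucci \cite{KL}, and Birgin and Mart\'inez \cite{BM} treated general side constraints by different algorithms, in which the penalty may grow without bound.

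Recently, Lin, Yang, Chen and Ma \cite{LYCM} proved convergence of fixed-penalty ADMM with two nonsmooth blocks. They assume prox-regularity, a subtransversality condition and a large penalty, and one of their two nonsmooth terms must be finite and Lipschitz. In SSAL both blocks contain an indicator function, so neither subproblem bounds the multiplier by itself.

We keep the SSAL iteration unchanged and prove the following.
\begin{enumerate}
\item Assumption (H1) holds automatically for all $\rho>0$, all $\omega\in(0,2)$ and all starting points, under a condition (Q) on the data that is weaker than (H3). If $X$ is a polyhedron, the multipliers are bounded if and only if $X\cap\conv Y\ne\emptyset$.
\item For $\omega<(1+\sqrt5)/2$ and any $\rho>0$, the three assumptions can be replaced by (Q) and the inequality $\limsup\|x^k-y^k\|\le\delta$, where $\delta>0$ is fixed. This inequality is necessary and sufficient for the whole sequence to converge. The limit is a local minimizer of (P), and $a_i=0$ is allowed.
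\item If all $a_i>0$, $\omega$ is below an explicit threshold and $\rho$ is large, no condition on the residual is needed. A run converges if and only if it eventually selects only supports on which the restricted convex problem has a KKT point. For polyhedral $X$ these are exactly the feasible supports.
\end{enumerate}
To our knowledge all three statements are new. The first is related to the perceptron cycling theorem \cite{BL,AH} and to the boundedness of error diffusion on polytopes, due to Adler et al.\ \cite{Adler}. Indeed, if $X$ is a single point and $\omega=1$, then SSAL is error diffusion with a constant input. In our setting the input $x^k$ depends on the multiplier, may lie outside $\conv Y$, and is not known to be bounded. Other borrowed ideas are credited where they are used.

Section \ref{sec:app} describes what the results give in two applications. Section \ref{sec:stat} discusses stationarity and condition (Q). Section \ref{sec:alg} recalls the algorithm and proves the main theorems. Section \ref{sec:ex} tests the assumptions on small instances, and Section \ref{sec:con} concludes.

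\subsection{Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $e$ is the vector of ones. For a closed set $S$, the set of points of $S$ nearest to $w$ is $P_S(w)$. For convex $S$, the normal and tangent cones are $N_S(x)$ and $T_S(x)$, with $N_S(x)=\emptyset$ if $x\notin S$. For $J\subseteq\{1,\dots,n\}$ with $|J|\le K$, let $\bar J$ be the complement of $J$ and put
\[
Y_J=\{y: a_i\le y_i\le b_i\ (i\in J),\ y_i=0\ (i\in\bar J)\}.
\]
Then $Y$ is the union of the finitely many boxes $Y_J$. We use the following sum rule \cite[Corollary 23.8.1]{Rock}. If finitely many polyhedra and the interior of a convex set have a common point, then the normal cone to the intersection of these sets is the sum of their normal cones.

\section{Examples of applications}\label{sec:app}
\subsection{Portfolio selection problem}
In the mean--variance model, $f(x)=x^TQx$ with $Q\succeq0$, and $X=\{x:e^Tx=1,\ \mu^Tx\ge \mu_0\}$. This set is a polyhedron, so Theorem \ref{thm:main} applies to every feasible instance. The experiments in \cite{BLY} add a risk bound $x^TDx\le\sigma_0$, with $D\succeq0$ diagonal. It then suffices that some point of $\conv Y$ satisfies the linear constraints and satisfies the risk bound strictly.

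If uninvested capital is allowed, one may instead minimize $x^TQx-\mu^Tx$ over
\[
X=\{x\ge0: e^Tx\le1,\ x^TDx\le\sigma_0\}.
\]
Suppose that all $a_i>0$, $K\max_i a_i\le1$ and $K\max_iD_{ii}a_i^2<\sigma_0$. The lowest vertex of each $Y_J$ then lies in $X$ and satisfies the risk bound strictly. For this model Theorem \ref{thm:supp} gives convergence under conditions on the data and parameters alone.

\subsection{Compressed sensing problem}
Here $f(x)=\frac12\|Ax-c\|^2$ and $a_i=0$. The proof in \cite{BLY} needs $a_i>0$, so the lower bounds are perturbed there. Theorem \ref{thm:main} covers the unperturbed problem, with any linear side constraints that leave it feasible.

\section{The first order stationary conditions}\label{sec:stat}
Written with normal cones, the stationary conditions of \cite{BLY} at a feasible point $x$ are
\begin{equation}\label{eq:kkt}
0\in\nabla f(x)+N_X(x)+N_{Y_J}(x),\qquad J=\supp(x).
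\end{equation}
The limits of SSAL have a stronger property, analogous to the $L$-stationarity of Beck and Eldar \cite{BE}. We call $(\hat x,\hat\lambda)$ a \emph{$\rho$-stationary pair} if
\begin{equation}\label{eq:fix}
\hat\lambda\in\nabla f(\hat x)+N_X(\hat x),\qquad \hat x\in P_Y(\hat x-\hat\lambda/\rho).
\end{equation}

\begin{theorem}\label{thm:stat}
Let $(\hat x,\hat\lambda)$ be $\rho$-stationary. Then $\hat x$ is feasible, satisfies \eqref{eq:kkt}, and minimizes $f$ over $X\cap Y_J$ for every box $Y_J$ containing $\hat x$. It is a local minimizer of {\rm(P)}, and
\begin{equation}\label{eq:glob}
f(\hat x)\le f(z)+\frac\rho2\|z-\hat x\|^2\qquad\text{for all }z\in X\cap Y.
\end{equation}
\end{theorem}
\begin{proof}
Feasibility is part of \eqref{eq:fix}. If $\hat x\in Y_J$, then $\hat x$ is the projection of $\hat x-\hat\lambda/\rho$ onto $Y_J$. Hence $-\hat\lambda\in N_{Y_J}(\hat x)$, which gives \eqref{eq:kkt}. For $z\in X$, convexity gives $f(z)-f(\hat x)\ge\ip{\hat\lambda}{z-\hat x}$. The right side is nonnegative if $z\in Y_J$. It is at least $-\frac\rho2\|z-\hat x\|^2$ if $z\in Y$, because $\|z-\hat x+\hat\lambda/\rho\|\ge\|\hat\lambda/\rho\|$. Finally, a small neighborhood of $\hat x$ meets only boxes that contain $\hat x$.
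\end{proof}

Our assumption on the data involves only the convex relaxation of (P).
\begin{itemize}
\item[(Q)] $X=X_0\cap X_1$, where $X_0$ is a polyhedron, $X_1$ is closed and convex, and
$X_0\cap\inte X_1\cap\conv Y\neq\emptyset$.
\end{itemize}
If $X$ is a polyhedron, we take $X_1=\R^n$, and (Q) says that $X\cap\conv Y\ne\emptyset$.

The Robinson condition of \cite{BLY}, at a feasible point $x$ with support $J$, reads
\begin{equation}\label{eq:rob}
\left\{(d_J-s,\,-d_J-t,\,d_{\bar J})\ \middle|\
\begin{array}{l}d\in T_X(x),\ s,t\in\R^{J},\\ s_i\le0\text{ if }x_i=b_i,\ \ t_i\le0\text{ if }x_i=a_i\end{array}\right\}=\R^{n+|J|}.
\end{equation}

\begin{lemma}
If \eqref{eq:rob} holds at some feasible point $x$, then {\rm(Q)} holds.
\end{lemma}
\begin{proof}
Suppose that $\ri X\cap Y_J=\emptyset$. Separation gives $v\ne0$ with $v\in N_X(x)$ and $-v\in N_{Y_J}(x)$. Applying \eqref{eq:rob} to the vector $(v_J,-v_J,v_{\bar J})$, we find $d\in T_X(x)$ with $d-v\in T_{Y_J}(x)$. Then $\|v\|^2=\ip vd+\ip{-v}{d-v}\le0$, a contradiction. So $\ri X$ meets $Y$. Now let $X_0$ be the affine hull of $X$ and let $X_1=X+(X_0-X_0)^\perp$.
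\end{proof}

\section{SSAL algorithm}\label{sec:alg}
Let $L_\rho(x,y,\lambda)=f(x)+\ip{\lambda}{y-x}+\frac\rho2\|y-x\|^2$. The method of \cite{BLY} starts from $y^0\in Y$, $\lambda^0\in\R^n$ and $x^0=\argmin_{x\in X}L_\rho(x,y^0,\lambda^0)$. It then repeats
\begin{align*}
y^{k+1}&\in\argmin_{y\in Y}L_\rho(x^k,y,\lambda^k),\\
x^{k+1}&=\argmin_{x\in X}L_\rho(x,y^{k+1},\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\omega\rho\,(y^{k+1}-x^{k+1}).
\end{align*}
A \emph{run} is any infinite sequence generated in this way, with ties broken arbitrarily. We use the scaled multiplier $u^k=-\lambda^k/\rho$ and the residual $r^k=x^k-y^k$, so that
\begin{equation}\label{eq:u}
u^{k+1}=u^k+\omega r^{k+1}.
\end{equation}

\subsection{The convex subproblem in $x$}
Let $g=f/\rho$ on $X$ and $g=+\infty$ elsewhere. Then $\partial g=\nabla f/\rho+N_X$ is monotone and has a closed graph. The optimality condition for $x^{k+1}$ is
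\begin{equation}\label{eq:x}
p^{k+1}:=-u^k-r^{k+1}\in\partial g(x^{k+1}).
\end{equation}
In the same way, $-u^0-r^0\in\partial g(x^0)$.

\subsection{The projection subproblem in $y$}
Completing the square gives $y^{k+1}\in P_Y(x^k+u^k)$, which is computed in \cite{BLY} by sorting. Equivalently,
\begin{equation}\label{eq:y}
\ip{x^k+u^k-y^{k+1}}{y-y^{k+1}}\le\tfrac12\|y-y^{k+1}\|^2\qquad\text{for all }y\in Y.
\end{equation}
The point $y^{k+1}$ is also the projection onto any box that contains it. Thus
\begin{equation}\label{eq:yJ}
x^k+u^k-y^{k+1}\in N_{Y_J}(y^{k+1})\qquad\text{whenever }y^{k+1}\in Y_J.
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Fix $\rho>0$, $\omega>0$ and $R>0$.
\begin{itemize}
\item[\rm(a)] If {\rm(Q)} holds and $\omega<2$, the runs with $\|\lambda^0\|\le\rho R$ are uniformly bounded. If $X\cap\conv Y=\emptyset$, no run has bounded multipliers.
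\item[\rm(b)] Suppose that a run has bounded multipliers and $x^k-y^k\to0$. Then {\rm(H2)} holds, and every accumulation point has the form $(\hat x,\hat x,\hat\lambda)$ with $(\hat x,\hat\lambda)$ $\rho$-stationary. Here neither {\rm(Q)} nor a bound on $\omega$ is needed.
\item[\rm(c)] If {\rm(Q)} holds and $\omega<(1+\sqrt5)/2$, there is $\delta>0$ such that the following are equivalent for every run with $\|\lambda^0\|\le\rho R$:
\begin{itemize}
\item[\rm(i)] $\limsup_{k\to\infty}\|x^k-y^k\|\le\delta$;
\item[\rm(ii)] {\rm(H2)} holds;
\item[\rm(iii)] $(x^k,y^k,\lambda^k)\to(\hat x,\hat x,\hat\lambda)$ for a $\rho$-stationary pair $(\hat x,\hat\lambda)$.
\end{itemize}
In that case $\hat x$ is a local minimizer of {\rm(P)} satisfying \eqref{eq:kkt} and \eqref{eq:glob}. If all $a_i>0$, then also $\supp(y^k)=\supp(\hat x)$ for all large $k$.
\end{itemize}
\end{theorem}

By \eqref{eq:u}, (H2) implies $x^k-y^k\to0$. So part (b) already contains \cite[Theorem 4.3]{BLY}, without (H3). The quantity in (i) is the one monitored by the stopping test of \cite{BLY}, although (i) concerns all large $k$ and not a single iteration. The proof uses only that $Y$ is a finite union of polytopes. Apart from the statements about supports, the theorem therefore holds for all such sets, including bounded mixed-integer linear sets.

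The second theorem replaces (i) by a combinatorial condition. Call a support $J$ \emph{regular} if there are $z_J\in X\cap Y_J$ and $\lambda_J\in\R^n$ with
\begin{equation}\label{eq:reg}
\lambda_J\in\nabla f(z_J)+N_X(z_J),\qquad-\lambda_J\in N_{Y_J}(z_J).
\end{equation}
This property does not depend on $\rho$. By compactness of $Y_J$ and the sum rule, $J$ is regular whenever $Y_J$ meets $X_0\cap\inte X_1$. For polyhedral $X$, the support $J$ is regular exactly when $X\cap Y_J\ne\emptyset$.

\begin{theorem}\label{thm:supp}
Assume {\rm(Q)} and $a_0:=\min_ia_i>0$. Put $B=\max_{y\in Y}\|y\|$, and let $0<\omega\le10^{-5}(a_0/B)^4$ and $R>0$. There is $\rho_0$ such that, for every $\rho\ge\rho_0$, a run with $\|\lambda^0\|\le\rho R$ converges if and only if $\supp(y^k)$ is regular for all large $k$. In particular, if all supports are regular, every such run converges, and $\lim x^k$ is a local minimizer of {\rm(P)}.
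\end{theorem}

The proofs rest on six lemmas. The first three give boundedness. We begin with the primal iterates, which we control by ignoring the part of the multiplier that separates $X$ from $Y$.

\begin{lemma}\label{lem:primal}
Assume {\rm(Q)}, and fix $\omega\in(0,2)$, $\rho_1>0$ and $R>0$. Then $\|x^k\|$ is bounded uniformly over all $k$, all $\rho\ge\rho_1$ and all runs with $\|u^0\|\le R$.
\end{lemma}
\begin{proof}
Constants $C$ below are uniform in this sense and may change from line to line. Take $z\in X_0\cap\inte X_1\cap\conv Y$. Let $X'\subseteq X$ be the intersection of $X_0$ with a cube centered at $z$ and contained in $X_1$. Then $G=\conv Y-X'$ is a polytope containing $0$. Hence the cone $T$ generated by $G$ is closed, and there is $\kappa>0$ such that $G$ contains all vectors of $T$ of norm at most $\kappa$. For $x\in X$, $y\in Y$ and small $t>0$,
\[
t(y-x)=\bigl(z+t(y-z)\bigr)-\bigl(z+t(x-z)\bigr)\in G.
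\]
Thus $-r^k\in T$ for all $k$.

Let $\pi$ be the projection onto $T$ and let $T^\circ$ be the polar cone. Recall that $u-\pi(u)\in T^\circ$, $\|\pi(u)\|=\dist(u,T^\circ)$ and $\ip u{\pi(u)}=\|\pi(u)\|^2$. Put $\psi_k=\|\pi(u^k)\|$, and write $u=u^k$, $x=x^{k+1}$, $y=y^{k+1}$, $r=r^{k+1}$. Since $\ip{u-\pi(u)}r\ge0$,
\begin{equation}\label{eq:psi}
\psi_{k+1}^2\le\|\pi(u)+\omega r\|^2\le\psi_k^2+2\omega\ip ur+\omega^2\|r\|^2.
\end{equation}
By the choice of $\kappa$, there are $y'\in\conv Y$ and $x'\in X'$ with $\ip u{y'-x'}=\kappa\psi_k$. Since $\nabla f(x')/\rho\in\partial g(x')$, monotonicity and \eqref{eq:x} give
\[
\ip u{x-x'}\le-\ip{r+\nabla f(x')/\rho}{r+y-x'}\le-\|r\|^2+C(1+\|r\|).
\]
Taking convex combinations in \eqref{eq:y} gives $\ip u{y'-y}\le C(1+\|r^k\|)$. Adding these relations,
\[
\ip ur\le-\|r\|^2-\kappa\psi_k+C(1+\|r^k\|+\|r\|).
\]
Let $c=\omega(2-\omega)$ and $E_k=\psi_k^2+\frac c2\|r^k\|^2$. Substituting in \eqref{eq:psi} and absorbing the linear terms in the squares, we obtain
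\[
E_{k+1}\le E_k-\tfrac c4\|r^k\|^2-2\omega\kappa\psi_k+C.
\]
So $E_{k+1}\le E_k+C$ always, and $E_{k+1}\le E_k$ when $E_k$ exceeds a uniform constant. Finally, monotonicity gives $\ip{u^0+r^0+\nabla f(z)/\rho}{r^0+y^0-z}\le0$, which bounds $r^0$ and hence $E_0$. Therefore $E_k$, $r^k$ and $x^k=y^k+r^k$ are uniformly bounded.
\end{proof}

If $T=\R^n$, this argument also bounds $u^k$. Otherwise it leaves the multiplier free to drift along $T^\circ$. To exclude such a drift we use a norm adapted to a finite set of directions. The idea of adapting a convex body to an arrangement of hyperplanes comes from \cite{Adler}; we need the following quantitative form.

\begin{lemma}\label{lem:norm}
Let $F\subset\R^n$ be a finite set of unit vectors and let $\varepsilon\in(0,1)$. For a unit vector $\xi$, put
\[
m(\xi)=\min\bigl(\{1\}\cup\{|\ip v\xi|: v\in F,\ \ip v\xi\ne0\}\bigr).
\]
There are $\mu>0$ and a norm $V$ with $\|\cdot\|\le V\le2\|\cdot\|$ such that, for every $u\ne0$, some unit vector $\xi$ satisfies
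\begin{gather}
m(\xi)\ge\mu,\qquad \bigl\|u/\|u\|-\xi\bigr\|\le\varepsilon\,m(\xi),\label{eq:n1}\\
V(u)\le V(u')\quad\text{whenever}\quad\ip\xi{u-u'}\le0.\label{eq:n2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\mathcal L$ consist of $\R^n$ and all nonzero intersections of hyperplanes $v^\perp$ with $v\in F$. Let $\beta\in(0,1]$ be a lower bound for the nonzero numbers $\|P_Lv\|$, where $L\in\mathcal L$ and $v\in F$. Set $\tau=\varepsilon^2\beta^2/4$, $t_0=0$, and $t_j=\tau^{n+1-j}$ for $1\le j\le n$. Define
\[
V(u)=\max_{L\in\mathcal L}\ (1+t_{\codim L})^{1/2}\,\|P_Lu\|.
\]
This is a norm with the stated bounds. Given $u\ne0$, let $L$ attain the maximum, and put $j=\codim L$ and $\xi=P_Lu/\|P_Lu\|$. Then $V(u')\ge(1+t_j)^{1/2}\ip\xi{u'}$ for all $u'$, with equality at $u'=u$. This proves \eqref{eq:n2}.

Let $v\in F$ with $\ip v\xi\ne0$. The subspace $L'=L\cap v^\perp$ has codimension $j+1$ and is either zero or in $\mathcal L$. Moreover $\|P_{L'}u\|^2=\|P_Lu\|^2\bigl(1-\ip v\xi^2/\|P_Lv\|^2\bigr)$. Maximality of $L$ therefore gives
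\[
\ip v\xi^2\ge\beta^2\,\frac{t_{j+1}-t_j}{1+t_{j+1}}\ge\frac{\beta^2t_{j+1}}4.
\]
Hence $m(\xi)^2\ge\beta^2t_{j+1}/4\ge\beta^2\tau^n/4=:\mu^2$. Comparing $L$ with $\R^n$ gives $\|P_Lu\|/\|u\|\ge(1+t_j)^{-1/2}\ge1-t_j/2$. It follows that
\[
\bigl\|u/\|u\|-\xi\bigr\|^2=2-2\|P_Lu\|/\|u\|\le t_j\le\tau t_{j+1}\le\varepsilon^2m(\xi)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Under the assumptions of Lemma \ref{lem:primal}, $\|u^k\|$ is bounded with the same uniformity.
\end{lemma}
\begin{proof}
Keep the point $z$ from Lemma \ref{lem:primal}. Choose $\sigma>0$ such that the ball of radius $\sigma$ about $z$ lies in $X_1$, and a uniform $M\ge\sigma$ with $\|x^k-z\|\le M$. Write $X_0=\conv W_0+\cone W_1$ with finite sets $W_0$ and $W_1$. Let $W_2$ be the set of vertices of the boxes $Y_J$. Apply Lemma \ref{lem:norm} with $\varepsilon=\sigma/(4M)\le1/4$, taking for $F$ the normalized nonzero elements of
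\[
W=(W_0-W_0)\cup W_1\cup(W_2-W_2).
\]
Write $u=u^{k+1}$, $x=x^{k+1}$, $y=y^{k+1}$ and $\ell=\|u\|$. Let $\xi$ be the vector associated with $u$, and let $m=m(\xi)\ge\mu$. We claim that there is a uniform $\ell_0>0$ such that
\begin{equation}\label{eq:claim}
\ell\ge\ell_0\quad\Longrightarrow\quad\ip\xi x\le\ip\xi z\le\ip\xi y.
\end{equation}

\emph{The inequality for $y$.} Put $\zeta=(x^k+u^k-y)/\ell$. Since the primal iterates are bounded, \eqref{eq:u} and \eqref{eq:n1} give $\|\zeta-\xi\|\le m/4+C/\ell\le m/2$ for large $\ell$. By \eqref{eq:yJ}, $y$ maximizes $\ip\zeta\cdot$ over a box. So it is a convex combination of vertices $v$ with $\ip\zeta v=\ip\zeta y$. For such a vertex $v$ and any $v'\in W_2$, inequality \eqref{eq:y} gives $\ip\zeta{v'-v}\le C/\ell$. If $\ip\xi{v'-v}>0$, then the definition of $m$ gives
\[
\ip\zeta{v'-v}\ge\tfrac m2\|v'-v\|\ge\tfrac\mu2\|v'-v\|.
\]
As $W_2$ is finite, this is impossible for large $\ell$. Hence each such $v$, and therefore $y$, maximizes $\ip\xi\cdot$ over $\conv Y$, which contains $z$.

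\emph{The inequality for $x$.} By \eqref{eq:x}, the sum rule and Lemma \ref{lem:primal}, there are $\nu_0\in N_{X_0}(x)$ and $\nu_1\in N_{X_1}(x)$ with $\|u+\nu_0+\nu_1\|\le C$.

Suppose first that $\|\nu_1\|>m\ell/2$. We have $\ip{\nu_0}{x-z}\ge0$ and $\ip{\nu_1}{x-z}\ge\sigma\|\nu_1\|$. Thus
\[
\ip\xi{x-z}\le\frac{\ip u{x-z}}\ell+\varepsilon mM\le-\frac{\sigma m}2+\frac{CM}\ell+\frac{\sigma m}4,
\]
which is negative for large $\ell$.

Suppose next that $\|\nu_1\|\le m\ell/2$, and now put $\zeta=-\nu_0/\ell$. Then $\|\zeta-\xi\|\le3m/4+C/\ell<m$ for large $\ell$. Consequently, for $w\in W$ with $\ip\xi w\ne0$, the number $\ip\zeta w$ is nonzero and has the same sign. The point $x$ minimizes $\ip\zeta\cdot$ over $X_0$. Write $x=\sum_{v\in W_0}\alpha_vv+\sum_{d\in W_1}\beta_dd$ with nonnegative coefficients and $\sum\alpha_v=1$. Minimality means that
\begin{align*}
&\ip\zeta d\ge0\text{ for all }d\in W_1,\text{ with equality if }\beta_d>0,\\
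&\ip\zeta{v'-v}\ge0\text{ for all }v,v'\in W_0\text{ with }\alpha_v>0.
\end{align*}
By the sign property, these relations also hold with $\xi$ in place of $\zeta$. So $x$ minimizes $\ip\xi\cdot$ over $X_0$, which contains $z$. All thresholds on $\ell$ were uniform because $m\ge\mu$. This proves \eqref{eq:claim}.

If $\|u^{k+1}\|\ge\ell_0$, then $\ip\xi{u^{k+1}-u^k}=\omega\ip\xi{x-y}\le0$, and \eqref{eq:n2} gives $V(u^{k+1})\le V(u^k)$. By induction, $\|u^k\|\le V(u^k)\le2\max\{R,\ell_0\}$ for all $k$.
\end{proof}

In the next three lemmas $\rho$ and $\omega$ are fixed, and (Q) is not used. Let $\mathcal S_M$ be the set of runs with $\sup_k\|u^k\|\le M$, and put
\[
d_k=\|r^k\|+\|r^{k+1}\|+\|y^{k+1}-y^k\|.
\]
Both $\|x^{k+1}-x^k\|$ and $\|y^{k+1}-x^k\|$ are at most $d_k$. We call $(x,u)$ \emph{fixed} if $(x,-\rho u)$ is $\rho$-stationary, that is, if $-u\in\partial g(x)$ and $x\in P_Y(x+u)$. The graphs of $\partial g$ and $P_Y$ are closed, so passing to the limit in the two subproblems gives the following.
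\begin{itemize}
\item[($*$)] Take any sequence of steps, from possibly different runs in $\mathcal S_M$, along which $d_k\to0$. The corresponding points $(x^k,u^k)$ are bounded, and each of their accumulation points is fixed.
\end{itemize}

A small residual does not by itself prevent a jump to another box. The next lemma shows that large jumps cannot continue forever. Its proof adapts a standard argument for Lyapunov functions with few critical values (compare \cite{BHS}).

\begin{lemma}\label{lem:steps}
For all $M,\eta>0$ there is $\delta>0$ such that every run in $\mathcal S_M$ with $\limsup\|r^k\|\le\delta$ satisfies $\limsup d_k\le\eta$.
\end{lemma}
\begin{proof}
Put $g_k=g(x^k)$ and $\Delta_k=y^{k+1}-y^k$. Inequality \eqref{eq:y} with $y=y^k$ gives $\frac12\|\Delta_k\|^2\le\ip{u^k+r^k}{\Delta_k}$. By \eqref{eq:x},
\[
g_{k+1}-g_k\le-\ip{u^k+r^{k+1}}{\Delta_k+r^{k+1}-r^k}.
\]
Hence, whenever $\|r^k\|,\|r^{k+1}\|\le2\delta\le1$,
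\begin{equation}\label{eq:desc}
g_{k+1}\le g_k-\tfrac12\|\Delta_k\|^2+C\delta,
\end{equation}
where $C$ depends only on $M$ and $Y$.

Let $\Gamma$ be the finite set of minimum values of $g$ on the nonempty sets $X\cap Y_J$. Choose $\sigma\in(0,\eta^2/32]$ such that distinct elements of $\Gamma$ are at least $3\sigma$ apart. By Theorem \ref{thm:stat}, $g(x)\in\Gamma$ for every fixed pair $(x,u)$. So ($*$) provides $\eta'>0$ such that $d_k\le2\eta'$ implies $\dist(g_k,\Gamma)<\sigma$, for all runs in $\mathcal S_M$. Choose $\delta>0$ with
\[
4\delta\le\min\{1,\eta',\eta/2\},\qquad C\delta\le\min\{\sigma,\eta'^2/4\}.
\]
Consider a run as in the statement, and discard finitely many terms so that $\|r^k\|\le2\delta$. If $\dist(g_k,\Gamma)\ge\sigma$, then $\|\Delta_k\|>\eta'$. Thus \eqref{eq:desc} gives
\begin{equation}\label{eq:two}
g_{k+1}\le g_k+\sigma\ \text{ always},\qquad g_{k+1}\le g_k-\eta'^2/4\ \text{ if }\dist(g_k,\Gamma)\ge\sigma.
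\end{equation}
Since $g_k$ is bounded, some $\gamma\in\Gamma$ satisfies $|g_k-\gamma|<\sigma$ infinitely often. The intervals $[\gamma-2\sigma,\gamma-\sigma]$ and $[\gamma+\sigma,\gamma+2\sigma]$ have distance at least $\sigma$ from $\Gamma$. By \eqref{eq:two}, the sequence $g_k$ cannot leave either of the half-lines $(-\infty,\gamma-\sigma]$ and $(-\infty,\gamma+2\sigma]$ after entering it. Therefore $\gamma-\sigma<g_k\le\gamma+2\sigma$ for all large $k$. For these $k$, \eqref{eq:desc} gives $\|\Delta_k\|^2\le8\sigma\le\eta^2/4$, and so $d_k\le\eta$.
\end{proof}

The following estimate is the classical one for convex ADMM \cite{Glow}, applied to a single box.

\begin{lemma}\label{lem:fejer}
Let $-u^*\in\partial g(x^*)$ and $u^*\in N_{Y_J}(x^*)$. Suppose that $k\ge1$ and $y^{k+1}\in Y_J$, and put $h^k=x^{k+1}-x^k$. Then
\begin{equation}\label{eq:mono}
\ip{u^k-u^*}{r^{k+1}}+\|r^{k+1}\|^2+\ip{h^k}{y^{k+1}-x^*}\le0.
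\end{equation}
If $\omega<(1+\sqrt5)/2$, there are $\theta,c>0$, depending only on $\omega$, such that
\begin{equation}\label{eq:fejer}
\Phi_{k+1}\le\Phi_k-c\bigl(\|r^{k+1}\|^2+\|h^k\|^2\bigr),
\end{equation}
where $\Phi_k=\omega^{-1}\|u^k-u^*\|^2+\|x^k-x^*\|^2+\theta\|r^k\|^2$.
\end{lemma}
\begin{proof}
Write $r=r^{k+1}$ and $h=h^k$. By \eqref{eq:yJ}, \eqref{eq:x} and monotonicity,
\[
\ip{u^k-u^*+r-h}{y^{k+1}-x^*}\ge0,\qquad\ip{u^k-u^*+r}{x^{k+1}-x^*}\le0.
\]
Subtracting gives \eqref{eq:mono}. With $A_k=\omega^{-1}\|u^k-u^*\|^2+\|x^k-x^*\|^2$, twice \eqref{eq:mono} reads
\[
A_{k+1}-A_k+(2-\omega)\|r\|^2+\|h\|^2\le2\ip hr.
\]
Since $p^{k+1}-p^k=(1-\omega)r^k-r$, monotonicity of $\partial g$ also gives, for any $\theta>0$,
\[
2\ip hr\le2(1-\omega)\ip h{r^k}\le\theta\|r^k\|^2+\frac{(1-\omega)^2}\theta\|h\|^2.
\]
The bound on $\omega$ allows us to choose $(1-\omega)^2<\theta<2-\omega$, and \eqref{eq:fejer} follows.
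\end{proof}

The last lemma uses the localization argument of Bauschke and Noll \cite[Theorem 2]{BN}, made uniform over runs.

\begin{lemma}\label{lem:trap}
Let $\omega<(1+\sqrt5)/2$ and $M>0$. There is $\eta>0$ such that, for every run in $\mathcal S_M$ with $\limsup d_k\le\eta$, we have $r^k\to0$ and $(x^k,u^k)$ converges to a fixed pair.
\end{lemma}
\begin{proof}
Let $(x^*,u^*)$ be fixed. Choose $\varepsilon>0$ such that every box within distance $2\varepsilon$ of $x^*$ contains $x^*$. For each such box, $u^*\in N_{Y_J}(x^*)$. Say that this pair \emph{captures} a run if, for some $k_0\ge1$, we have $\Phi_{k_0}\le\varepsilon^2$ and $d_k\le\varepsilon$ for all $k\ge k_0$. In a captured run, $k\ge k_0$ and $\Phi_k\le\varepsilon^2$ imply $\|y^{k+1}-x^*\|\le2\varepsilon$, so Lemma \ref{lem:fejer} applies. By induction, \eqref{eq:fejer} holds for all $k\ge k_0$. Summing it shows that $d_k\to0$.

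Now consider any run in $\mathcal S_M$ with $d_k\to0$. By ($*$), it has a fixed accumulation point $(x^*,u^*)$, and this pair captures the run. The corresponding $\Phi_k$ is eventually nonincreasing and has a subsequence tending to zero. So the conclusion holds for this run.

Suppose finally that no $\eta$ works. For each $j$, take a run in $\mathcal S_M$ that violates the conclusion, and an index $k_j\ge1$ with $d_k\le1/j$ for all $k\ge k_j$. By ($*$), a subsequence of the points $(x^{k_j},u^{k_j})$, each taken from its own run, converges to a fixed pair. This pair captures the $j$th run for some large $j$. That run then has $d_k\to0$, so it satisfies the conclusion, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The first assertion follows from Lemmas \ref{lem:primal} and \ref{lem:dual}. Conversely, if $u^k$ is bounded, then
\[
\frac1N\sum_{k=1}^Nx^k-\frac1N\sum_{k=1}^Ny^k=\frac{u^N-u^0}{\omega N}\to0.
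\]
Any accumulation point of the averages of $y^k$ then lies in $X\cap\conv Y$.

(b) Lemma \ref{lem:steps} applies for every $\eta>0$, so $d_k\to0$. Together with \eqref{eq:u}, this gives (H2). The rest follows from ($*$).

(c) Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:u}. By (a), all the runs considered lie in one set $\mathcal S_M$. Take $\eta$ from Lemma \ref{lem:trap}, and then $\delta$ from Lemma \ref{lem:steps}. With this choice, (i) implies (iii). The properties of $\hat x$ come from Theorem \ref{thm:stat}. If all $a_i>0$, distinct boxes are at distance at least $\min_ia_i$, so a convergent sequence $y^k$ has eventually constant support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supp}]
If the run converges, then Theorem \ref{thm:main}(c) shows that its support is eventually that of the limit. This support is regular by \eqref{eq:kkt}.

For the converse, Lemmas \ref{lem:primal} and \ref{lem:dual} bound $(x^k,u^k)$ uniformly for $\rho\ge1$. For each regular $J$, fix $(z_J,\lambda_J)$ as in \eqref{eq:reg} and put $u_J=-\lambda_J/\rho$. Let $k$ be so large that $J=\supp(y^{k+1})$ is regular. Write $r=r^{k+1}$, $h=h^k$ and $H_k=\|u^k\|^2/(2\omega)+\|x^k\|^2/2$. Inequality \eqref{eq:mono} at $(z_J,u_J)$, together with $2\ip hr\le\|h\|^2+\|r\|^2$, gives
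\begin{equation}\label{eq:H}
H_{k+1}-H_k+\frac{1-\omega}2\|r\|^2\le\ip{z_J}h+\ip{u_J}r.
\end{equation}

The right side would telescope if $J$ were constant. To allow $J$ to change, we interpolate between the reference points. For regular $I$, let
\[
\chi_I(x)=\min\bigl\{1,\max\{0,\,2-4\dist(x,Y_I)/a_0\}\bigr\},
\]
and set $Z(x)=\sum_I\chi_I(x)z_I$ and $U(x)=\sum_I\chi_I(x)u_I$. Distinct boxes are at distance at least $a_0$, so at most one $\chi_I$ is positive at any point. With $q=B/a_0\ge1$, it follows that $\|Z\|\le B$ and that $Z$ is $8q$-Lipschitz. Likewise, $U$ is bounded by $C/\rho$ and is $(C/\rho)$-Lipschitz. Here and below, $C$ is independent of $\rho\ge1$ and of the run. Define
\[
\Psi_k=\ip{Z(x^k)}{x^k}+\omega^{-1}\ip{U(x^k)}{u^k}.
\]
The right side of \eqref{eq:H} equals $\Psi_{k+1}-\Psi_k+e_k$, where
\begin{align*}
e_k={}&\ip{z_J-Z(x^{k+1})}h-\ip{Z(x^{k+1})-Z(x^k)}{x^k}\\
&+\ip{u_J-U(x^{k+1})}r-\omega^{-1}\ip{U(x^{k+1})-U(x^k)}{u^k}.
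\end{align*}
Put $s=\|r\|+\|h\|$. If $s\le a_0/4$, then $\chi_J(x^k)=\chi_J(x^{k+1})=1$ and $e_k=0$. Otherwise $B\le4qs$. Since $\|x^k\|\le B+s$, the first line of $e_k$ is then at most
\[
\bigl(2B+8q(B+s)\bigr)\|h\|\le48q^2s\|h\|\le s^2/16+9216\,q^4\|h\|^2.
\]
The second line is at most $Cs/\rho\le4Cs^2/(a_0\rho)$. Choose $\rho_0\ge1$ so that this is at most $s^2/16$ for $\rho\ge\rho_0$. Using $s^2\le2\|r\|^2+2\|h\|^2$, we get in both cases
\[
e_k\le\tfrac14\|r\|^2+10^4q^4\|h\|^2.
\]
The sequences $H_k$ and $\Psi_k$ are bounded. Summing \eqref{eq:H} therefore gives, as $N\to\infty$,
\begin{equation}\label{eq:s1}
\Bigl(\frac14-\frac\omega2\Bigr)\sum_{k\le N}\|r^{k+1}\|^2\le10^4q^4\sum_{k\le N}\|h^k\|^2+O(1).
\end{equation}

Next consider the bounded sequence $L_\rho(x^k,y^k,\lambda^k)/\rho$. The $y$-step does not increase it. The $x$-step decreases it by at least $\frac12\|h^k\|^2$, by strong convexity. The multiplier step increases it by $\omega\|r^{k+1}\|^2$. Hence
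\begin{equation}\label{eq:s2}
\sum_{k\le N}\|h^k\|^2\le2\omega\sum_{k\le N}\|r^{k+1}\|^2+O(1).
\end{equation}
Since $2\cdot10^4q^4\omega\le\frac15<\frac14-\frac\omega2$, inequalities \eqref{eq:s1} and \eqref{eq:s2} imply $\sum_k\|r^k\|^2<\infty$. Thus $r^k\to0$, and Theorem \ref{thm:main}(c) completes the proof.
\end{proof}

\section{Results on test instances}\label{sec:ex}
We report no numerical experiments, since the iteration is the one tested in \cite{BLY}. The following instances, which can be analyzed exactly, show the role of the remaining assumptions.

\begin{example}[Some condition on the run is needed]\label{ex:cycle}
Let $n=2$, $K=1$, $f=0$, $[a_1,b_1]=[3,4]$ and $[a_2,b_2]=[14,16]$. Let $c=\sqrt{0.99}$, $\nu=(c,0.1)$ and $X=\{x:1\le\ip\nu x\le2\}$. The feasible set is $Y_{\{2\}}\subset\inte X$, so the Robinson condition holds at every feasible point. Take any $\rho>0$ and $\omega\in(0,2)$, and start from $y^0=0$, $\lambda^0=0$.

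Each $x$-step is a projection onto the strip $X$. Hence $r^k$ is always parallel to the unit vector $\nu$, and $u^k=t_k\nu$. Whenever $y_2^k=0$, we have $\ip\nu{y^k}\in\{0\}\cup[3c,4c]$, so $0.9\le\|r^k\|\le3$.

We show by induction that $y_2^k=0$ and $|t_k|\le16$. If this holds at $k$, then $x^k+u^k=y^k+\tau\nu$ with $|\tau-t_k|\le3$. The second coordinate of this point is at most $1.9$, so $y_2^{k+1}=0$ and $|t_{k+1}-t_k|<6$. If $t_k\ge10$, the first coordinate is at least $7c$, so $y_1^{k+1}\ne0$ and $t_{k+1}<t_k$. If $t_k\le-10$, the first coordinate is negative, so $y^{k+1}=0$ and $t_{k+1}>t_k$. In every case $|t_{k+1}|\le16$.

Thus the run is bounded, but $\|r^k\|\ge0.9$ for all $k$. It selects only infeasible supports. Related cycles for $\omega=1$ appear in \cite{BN,LP}.
\end{example}

\begin{example}[The interior in (Q) cannot be dropped]
Let $n=2$, $K=1$, $[a_i,b_i]=[1,3]$ and $f(x)=x_1$. Let $X$ be the unit disc centered at $(2,-1)$. The only feasible point is $(2,0)$. We claim that for $\omega\in(0,2)$ every run has unbounded multipliers.

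Suppose that $u^k$ is bounded. Since $x_2^k\le0\le y_2^k$, the sequence $u_2^k$ is monotone and converges. So $r_2^k\to0$ and $x^k\to(2,0)$. The vectors $p^k$ are bounded and the normals of $X$ at $x^k$ become vertical, so $p_1^k\to1/\rho$. The identity $u^{k+1}=(1-\omega)u^k-\omega p^{k+1}$ now shows that $u_1^k$ converges. Hence $r^k\to0$, and Theorem \ref{thm:main}(b) gives \eqref{eq:kkt} at $(2,0)$. This is false, because both normal cones there are vertical while $\nabla f=(1,0)$.
\end{example}

\begin{example}[The constant $2$ cannot be increased]
For $f=0$ and $X=\R^n$ we have $u^{k+1}=(1-\omega)u^k$. So Theorem \ref{thm:main}(a) fails for every $\omega>2$.
\end{example}

\section{Conclusion}\label{sec:con}
For SSAL, boundedness of the multipliers follows from a condition on the convex relaxation, and the Robinson condition is not needed. Vanishing of the successive differences can be replaced by a fixed tolerance on the primal residual, which characterizes convergence of the whole sequence to a local minimizer. By Example \ref{ex:cycle}, some such condition must remain for general instances. It can be removed when all supports are regular and the parameters are chosen as in Theorem \ref{thm:supp}.

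Two limitations remain. The tolerance $\delta$ comes from a compactness argument and is not explicit. The step-size bound in Theorem \ref{thm:supp} is far below the values used in practice, and we do not know how much it can be enlarged.

\end{document}
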